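# The Price of Negation in Late-Interaction Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

Late-interaction models based on MaxSim are good at rewarding a document for containing a term, and are observed to be poor at penalizing it for one. Signed MaxSim was proposed as a remedy, but the obstruction behind it is a rank bound on exact scores, which vanishes in high dimension. We show that normalized embeddings face an obstruction to *ranking* in every dimension, and we determine its size. Consider documents of $k$ terms from a vocabulary of size $n$, with $L$ embeddings per query and $m\ge k$ per document. Up to a factor $O(\log(m\ln n))$, the best margin of standard MaxSim on the queries "not $i$" is

$$\min\left\{1,\ \frac1{\sqrt k}+\min\left\{\Big(\frac{L}{\ln n}\Big)^{1/2},\ \Big(\frac{m}{k\ln n}\Big)^{1/4}\right\}\right\}.$$

Over an infinite vocabulary with bounded $m$, the optimum is exactly $1/\sqrt k$, which a single vector already attains. Signed MaxSim attains margin $1$. The limitation holds for arbitrary contextual encoders, and for every normalized monotone convex pooling rule in place of the maximum. It also classifies Boolean queries: over an infinite vocabulary, a fixed formula has a MaxSim margin independent of document length if and only if it is monotone, whereas every formula has one under Signed MaxSim.

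## 1 Introduction

Single-vector retrievers score a document by one inner product. Late-interaction retrievers such as ColBERT [2] keep several embeddings on each side and match every query embedding to its best partner in the document.

**Definition 1.1 (MaxSim and Signed MaxSim).** For a finite nonempty set $T$ of document embeddings, let $h_T(q)=\max_{t\in T}\langle q,t\rangle$. The MaxSim score of query embeddings $q_1,\dots,q_L$ is $\sum_a h_T(q_a)$. In Signed MaxSim [1], each embedding also carries a sign, and the $a$th summand is multiplied by the signs of $q_a$ and of its maximizer.

Killingback, Ingale, Zamani and Musco [1] showed that MaxSim reproduces non-negative sparse inner products over an infinite vocabulary. They also showed that it cannot reproduce signed ones exactly, provided there is one input-dependent embedding per nonzero coordinate and the dimension is below the vocabulary size. Their MaxSim baseline failed on negation-only queries, where Signed MaxSim did well. They asked whether additional embeddings remove the limitation, and whether MaxSim can evaluate formulas with negations.

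Their rank bound does not show that the two similarities differ as rankers. Let $f_1,f_2,\dots$ be orthonormal. For documents $D$ of at most $k$ terms, the single vectors $-f_i$ and $k^{-1/2}\sum_{j\in D}f_j$ rank "not $i$" correctly. Their weakness is that the score gap, or *margin*, is only $1/\sqrt k$, so it shrinks as documents grow. Margin governs robustness to noise and quantization [3].

For positive queries, late interaction removes this weakness. The query $f_i$ and the document set $\{f_j:j\in D\}\cup\{0\}$ give margin $1$. Signed MaxSim obtains margin $1$ for "not $i$" by flipping the query's sign. We ask whether standard MaxSim can do the same with better encoders, more dimensions or more embeddings. There are three findings.

**1. Over an infinite vocabulary, late interaction adds nothing for negation.** If the number of embeddings per document is bounded, the margin is at most $1/\sqrt k$. The dimension and the number of query embeddings are unrestricted. Replacing the maximum by a top-$K$ average or by log-sum-exp does not help.

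**2. The trade-off for finite vocabularies.** We determine the optimal margin up to logarithmic factors, and up to constants when $m\ge(6kL)^2$. With $L$ query embeddings, a margin $\gamma$ well above $1/\sqrt k$ costs $n^{\Theta(\gamma^2/L)}$ document embeddings. Additional query embeddings eventually stop helping, and the gain over a single vector is then a fourth root of $m/(k\ln n)$.

**3. A classification of Boolean queries.** Monotone formulas have constant margin, and every non-monotone formula obeys the same trade-off as a single negation. Negation is also the worst case: any model with query-side signs and constant margin can be replaced by standard MaxSim with margin $\Omega(1/\sqrt m)$.

Section 3 states the main theorem. Section 4 proves the limitations and Section 5 gives matching encodings. Section 6 treats Boolean queries and general signed models.

## 2 Related Work

### 2.1 Late-Interaction Retrieval Models

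ColBERT [2] introduced MaxSim retrieval with normalized embeddings. NevIR [4] documents the difficulty that neural retrievers have with negation. Signed MaxSim [1] and query-side exclusion [5] are proposed remedies for late interaction. MUVERA [6] approximates MaxSim by a single inner product of higher dimension.

### 2.2 Theoretical Properties of Retrieval Models

Weller et al. [7] and Bangachev et al. [3] study dimension and margin for single vectors. The latter show that the best single-vector margin for $k$-sparse relevance is $\Theta(1/\sqrt k)$. Jayaram [8] and Jayaram et al. [9] show that single vectors need high dimension to approximate MaxSim scores. Agarwal et al. [10] prove an exponential separation for ranking. Their encoding handles negated literals by storing an embedding for every variable, which here would mean $m=n$. These lower bounds concern single-vector models. The closest limitation on MaxSim itself is the rank bound of [1].

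Our proofs draw on several earlier ideas. Section 4.1 is an energy-increment argument in the style of Frieze and Kannan [11]. Lemma 4.5 is related to the measure decompositions of Austin [12] and Eldan [13], and to the Gaussian-channel view of El Alaoui and Montanari [14]. It uses the mutual information bound of Xu and Raginsky [15], chained across scales in the spirit of Asadi, Abbe and Verdú [16]. Section 5 combines hashing for membership [17, 18] with the subtree-difference covers of Naor, Naor and Lotspiech [19].

## 3 The Optimal Margin for Negation

A document is a set $D\subseteq[n]$ with $|D|\le k$. Throughout, $n\ge3$ and $1\le k<n$.

**Definition 3.1 (Normalized Encoding and Margin).** An encoding of size $(L,m)$ maps each query to at most $L$ vectors with $\sum_a\|q_a\|\le1$. It maps each document $D$ to a nonempty set $T_D$ of at most $m$ vectors of norm at most $1$. Both maps are arbitrary, and the vectors lie in any real Hilbert space. The encoding has *margin* $\gamma$ if, for every query, every relevant document outscores every irrelevant document by at least $\gamma$.

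Averaging over unit query embeddings is a special case of this normalization. We write $h_D=h_{T_D}$ and let $S(i,D)\in[-1,1]$ denote the score of $D$ for query $i$. The value $L=\infty$ allows any finite number of query embeddings.

**Definition 3.2 (Negation Task).** The queries are the terms $i\in[n]$, and $D$ is relevant to $i$ when $i\notin D$. Let $\gamma^*(n,k,L,m)$ be the supremum of the margins of standard MaxSim encodings of size $(L,m)$.

Set

$$\ell=\lceil\log_2(2m\ln n)\rceil,\qquad \Gamma=\min\left\{1,\ \frac1{\sqrt k}+\min\left\{\Big(\frac{L}{\ln n}\Big)^{1/2},\Big(\frac{m}{k\ln n}\Big)^{1/4}\right\}\right\}.$$

**Theorem 3.3 (The Price of Negation).** Let $m\ge k$. The following hold with absolute constants.

(a) For every $L$, we have $c\,\Gamma/\sqrt\ell\le\gamma^*(n,k,L,m)\le9\ell\,\Gamma$.

(b) If $m\ge(6kL)^2$, then

$$\gamma^*(n,k,L,m)=\Theta\left(\min\left\{1,\ \frac1{\sqrt k}+\sqrt{\frac{L\ln m}{\ln n}}\right\}\right).$$

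(c) For fixed $k$ and $m$, $\displaystyle\lim_{n\to\infty}\gamma^*(n,k,\infty,m)=1/\sqrt k$.

An encoding of an infinite vocabulary restricts to every $[n]$. By (c), its margin is at most $1/\sqrt k$ whenever $m$ is bounded. This answers the question of [1] about additional embeddings in the normalized setting.

**Corollary 3.4 (Signed Inner Products).** Consider finitely supported $u,v\in\mathbb R^{\mathbb N}$ with $\|u\|_1\le1$, $\|v\|_\infty\le1$ and $v$ $k$-sparse. Suppose that a standard encoding with bounded $m$ and a scale $\Lambda>0$ satisfy $|\Lambda S(u,v)-\langle u,v\rangle|\le\varepsilon$ for all such pairs. Then $\Lambda\ge(1-2\varepsilon)\sqrt k$. A single vector achieves $\varepsilon=0$ with $\Lambda=\sqrt k$, and Signed MaxSim achieves it with $\Lambda=1$.

*Proof.* Take $u$ to be minus the indicator of $i$, and $v$ the indicator of $D$. This gives margin $(1-2\varepsilon)/\Lambda$ for negation, so the bound follows from (c). For a single vector, use $u$ and $v/\sqrt k$. For Signed MaxSim, use query pairs $(|u_i|f_i,\operatorname{sgn}u_i)$ and document pairs $(|v_j|f_j,\operatorname{sgn}v_j)$ together with $(0,+1)$. ∎

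## 4 Limits of Standard MaxSim on Negation

Given an encoding, we find a distribution on terms that it handles badly, and draw both the document and the query from it. For a distribution $\nu$ on $[n]$, let $j_0,j_1,\dots,j_k$ be independent samples and put $D=\{j_1,\dots,j_k\}$. Define

$$\operatorname{gap}(\nu)=\mathbb E\,S(j_0,D)-\frac1k\sum_{s=1}^k\mathbb E\,S(j_s,D).$$

**Lemma 4.1 (Random Documents).** If an encoding has margin $\gamma\ge0$ and $\max_i\nu(i)\le n^{-1/2}$, then $\gamma\le\operatorname{gap}(\nu)+4k/\sqrt n$.

*Proof.* Let $D'=\{j_0,j_2,\dots,j_k\}$. By symmetry, $\operatorname{gap}(\nu)=\mathbb E[S(j_0,D)-S(j_0,D')]$. The difference is at least $\gamma$ if $j_0\notin D$, and at least $-2$ otherwise. The second case has probability at most $k/\sqrt n$, and $\gamma\le2$. ∎

### 4.1 A Bounded Number of Query Embeddings

**Theorem 4.2.** For $m\ge k$,

$$\gamma^*(n,k,L,m)\le\frac6{\sqrt k}+4\sqrt{\frac{L\ln m}{\ln n}}.$$

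The score is convex in the query. A document that scores its own terms low must therefore score their centroid low. We find a large set of terms whose average score is close to the score of their centroid for every document.

*Proof.* If $n<k^3$, the right side exceeds $2$. Assume $n\ge k^3$, so that $4k/\sqrt n\le4/\sqrt k$.

Split each nonzero query embedding $q_a$ into $\lceil L\|q_a\|\rceil$ equal parts, and pad with zeros. Scores are unchanged, and each query now has $2L$ embeddings of norm at most $1/L$. Let $x_i$ be their concatenation multiplied by $\sqrt{2L}$, so $\|x_i\|\le2$. Then $S(i,D)=F_D(x_i)$, where

$$F_D(x)=\max_{t_1,\dots,t_{2L}\in T_D}\Big\langle x,\frac{(t_1,\dots,t_{2L})}{\sqrt{2L}}\Big\rangle.$$

This is a maximum of at most $m^{2L}$ linear functions of norm at most $1$.

For nonempty $A\subseteq[n]$, let $c_A$ be the mean of the $x_i$ with $i\in A$. Put $\lambda=8/\ln n$ and choose $A$ to maximize $\|c_A\|^2+\lambda\ln|A|$. Comparison with $[n]$ gives $|A|\ge\sqrt n$. Let $\nu$ be uniform on $A$.

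Fix a document $D$. Partition $A$ by which linear function attains $F_D(x_i)$, obtaining nonempty parts with proportions $p_b$ and means $c_b$. Maximality gives $\|c_b\|^2-\|c_A\|^2\le\lambda\ln(1/p_b)$. Averaging,

$$\sum_bp_b\|c_b-c_A\|^2\le\lambda\ln(m^{2L})=\frac{16L\ln m}{\ln n}.$$

The mean score on part $b$ is at most $F_D(c_A)+\|c_b-c_A\|$. By Cauchy–Schwarz,

$$\mathbb E\,S(j_0,D)\le\mathbb E\,F_D(c_A)+4\sqrt{L\ln m/\ln n}.$$

Now let $\bar x=\frac1k\sum_{s=1}^k x_{j_s}$. Convexity and the Lipschitz property give

$$\frac1k\sum_{s=1}^kS(j_s,D)\ge F_D(\bar x)\ge F_D(c_A)-\|\bar x-c_A\|.$$

Since $\mathbb E\|\bar x-c_A\|\le2/\sqrt k$, Lemma 4.1 completes the proof. ∎

### 4.2 Any Number of Query Embeddings

Theorem 4.2 says nothing once $L$ reaches $\ln n$. The next bound does not involve $L$, and it applies to a wider class of models.

**Definition 4.3 (Convex Pooling).** A convex pooling rule is a convex function $\Phi:\mathbb R^m\to\mathbb R$ that is nondecreasing in each coordinate and satisfies $|\Phi(z)-\Phi(z')|\le\|z-z'\|_\infty$. The pooled score is

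$$S(i,D)=\mathbb E_{q\sim\mu_i}\Phi(T_Dq).$$

Here $\mu_i$ is a finitely supported probability measure on the unit ball of $\mathbb R^d$, and $T_D$ is a matrix with $m$ rows of norm at most $1$.

The maximum, the mean, top-$K$ averages and log-sum-exp are convex pooling rules. Every normalized MaxSim encoding of $[n]$ has this form. It involves finitely many vectors, and document embeddings can be repeated to make exactly $m$. If $w=\sum_a\|q_a\|>0$, put mass $\|q_a\|/w$ at $wq_a/\|q_a\|$ for each nonzero $q_a$. If $w=0$, use the point mass at $0$. Lemma 4.1 holds for pooled scores, since they lie in an interval of length $2$.

**Theorem 4.4 (Limitation of Convex Pooling).** For $m\ge k$, the margin of any pooled score on the negation task is at most

$$\frac1{\sqrt k}+9\ell\Big(\frac m{k\ln n}\Big)^{1/4}.$$

The proof has two parts. First we choose $\nu$ so that a scoring function with little information about a term cannot treat that term unusually. Then we bound the score of each document term *from below* by such a function. No similar bound from above is possible, because a document can reward a term by storing it. This is the asymmetry between rewards and penalties.

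We use three standard facts. Entropy $H$ and mutual information $I$ are in nats, and $G$ denotes an independent standard Gaussian vector.

* **(F1)** For $m$ centered Gaussians of variance at most $1$, the expected largest absolute value is at most $\sqrt{2\ln(2m)}$, which is at most $\sqrt{2\ell}$.
* **(F2)** $I(X;Y)=\min_\pi\mathbb E\,\mathrm{KL}(P_{Y|X}\|\pi)$, attained at the law of $Y$. In particular, $I(X;X+\sigma G)\le\mathbb E\|X\|^2/(2\sigma^2)$.
* **(F3)** Let $Y'$ have the law of $Y$ and be independent of $U$. If $g(u,Y')$ is sub-Gaussian with variance proxy $v$ for every $u$, then $|\mathbb E g(U,Y)-\mathbb E g(U,Y')|\le\sqrt{2vI(U;Y)}$ [15]. A variable in an interval of length $w$ has proxy $w^2/4$. A $1$-Lipschitz function of $G$ has proxy $1$.

Call $g(y)=\Phi(Ty-\alpha)$ a *test* if $T$ has $m$ rows of norm at most $1$ and $\alpha\in[0,3]^m$. Every test is convex and $1$-Lipschitz.

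**Lemma 4.5 (Hard Distribution).** For any $\mu_1,\dots,\mu_n$, there is a distribution $\nu$ with $\max_i\nu(i)\le n^{-1/2}$ and the following property. Let $j\sim\nu$, let $U$ be jointly distributed with $j$, and let $g_U$ be a test determined by $U$. Given $(j,U)$, draw $q\sim\mu_j$. Let $q'$ have the law of $q$ and be independent of $U$. Then

$$\mathbb E g_U(q')-\mathbb E g_U(q)\le\frac2{\ln n}+2\sqrt{\frac{\ell^3I(U;j)}{\ln n}}.$$

*Proof.* **Step 1: Choice of $\nu$.** For $r=0,\dots,\ell-1$, let $\sigma_r=2^{-r}$ and $Y_r=q+\sigma_rG$. For a distribution $\nu$ of $j$, define

$$\Psi(\nu)=\sum_r\sigma_r^2\,I(j;Y_r).$$

By (F2) and data processing, $0\le\Psi\le\ell/2$. Put $\lambda=\ell/\ln n$, and let $\nu$ maximize the continuous function $\lambda H(\nu)-\Psi(\nu)$ on the simplex.

Let $P_{i,r}$ be the law of $Y_r$ given $j=i$. Let $P_r=\sum_i\nu(i)P_{i,r}$ and

$$\psi(i)=\sum_r\sigma_r^2\,\mathrm{KL}(P_{i,r}\|P_r)\in[0,\infty).$$

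By (F2), $\Psi(\nu')\le\mathbb E_{\nu'}\psi$ for every $\nu'$, with equality at $\nu$. Hence $\nu$ also maximizes $\lambda H(\nu')-\mathbb E_{\nu'}\psi$. The unique maximizer of this function is the Gibbs distribution $\nu(i)=e^{-\psi(i)/\lambda}/Z$, and the maximum is $\lambda\ln Z$. Comparing with the uniform distribution in the original objective gives

$$\lambda\ln Z=\lambda H(\nu)-\Psi(\nu)\ge\lambda\ln n-\ell/2.$$

Thus $Z\ge\sqrt n$, and $\nu(i)\le n^{-1/2}$ for every $i$.

**Step 2: Information at each scale.** The conditional law of $j$ given $U$ cannot have a larger objective than $\nu$. Averaging over $U$,

$$\lambda H(j\mid U)-\sum_r\sigma_r^2I(j;Y_r\mid U)\le\lambda H(j)-\sum_r\sigma_r^2I(j;Y_r).$$

Since $U$ and $Y_r$ are independent given $j$, we have $I(j;Y_r)-I(j;Y_r\mid U)=I(U;Y_r)$. Therefore

$$\sum_r\sigma_r^2I(U;Y_r)\le\lambda I(U;j).\tag{1}$$

**Step 3: Summing over scales.** Write $g^\sigma(y)=\mathbb E g(y+\sigma G)$. For every test, convexity and (F1) give

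$$0\le g^\sigma-g\le\sigma\sqrt{2\ln(2m)}.\tag{2}$$

Let $Y_r'=q'+\sigma_rG$ and $\delta_r=\mathbb E g_U(Y_r')-\mathbb E g_U(Y_r)$. Since $\sigma_{\ell-1}\le1/(m\ln n)$, equation (2) yields

$$\mathbb E g_U(q')-\mathbb E g_U(q)\le\delta_{\ell-1}+2/\ln n.$$

For $r\ge1$, put $\xi_U=g_U-g_U^{\sqrt3\sigma_r}$. Because $\sigma_{r-1}^2=\sigma_r^2+3\sigma_r^2$,

$$\delta_r-\delta_{r-1}=\mathbb E\xi_U(Y_r')-\mathbb E\xi_U(Y_r).$$

By (2), $\xi_U$ takes values in an interval of length $\sigma_r\sqrt{6\ell}$. So (F3) bounds this difference by $\sigma_r\sqrt{3\ell I(U;Y_r)}$.

For $r=0$, fix a test $g$. Given $q'$, the variable $g(q'+G)$ has proxy $1$, and its conditional mean ranges over an interval of length at most $2$. It therefore has proxy $2$, and (F3) gives $\delta_0\le2\sqrt{I(U;Y_0)}$.

Adding these bounds, then using Cauchy–Schwarz and (1),

$$\delta_{\ell-1}\le2\sqrt\ell\sum_r\sigma_r\sqrt{I(U;Y_r)}\le2\ell\sqrt{\lambda I(U;j)}.\qquad∎$$

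We can now prove the theorem.

*Proof of Theorem 4.4.* Put $\eta=\ell\,(m/(k\ln n))^{1/4}$. We may assume $\eta\le1$, since the margin is at most $2$. Take $\nu$ from Lemma 4.5, draw $j_1,\dots,j_k$ independently from it, and let $T=T_D$.

**Step 1: Revealing the document gradually.** Let $\rho=\eta/\sqrt{2\ell}$ and $\widetilde T=T+\rho W$, where $W$ is an independent matrix of standard Gaussians. Define

$$T^s=\mathbb E[T\mid\widetilde T,j_1,\dots,j_s],\qquad s=0,\dots,k.$$

Let $\Delta_b^s$ be the norm of row $b$ of $T^s-T^{s-1}$. Each row is a martingale in the unit ball. Its increments are orthogonal, so

$$\sum_{s=1}^k\mathbb E[(\Delta_b^s)^2\mid\widetilde T]\le1\qquad\text{for every }b.\tag{3}$$

Round the increments by setting $N_b^s=\lfloor\Delta_b^s/\eta\rfloor$ and $\alpha_b^s=\eta(N_b^s+1)$. Then $\Delta_b^s\le\alpha_b^s\le\Delta_b^s+\eta\le3$. Define

$$g_s(y)=\Phi(T^{s-1}y-\alpha^s),\qquad U_s=(\widetilde T,j_1,\dots,j_{s-1},N^s).$$

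The function $g_s$ is a test determined by $U_s$.

Draw $q_s\sim\mu_{j_s}$, independently of everything else given $j_s$. Conditional Jensen's inequality and the monotonicity of $\Phi$ give

$$\mathbb E S(j_s,D)=\mathbb E\Phi(Tq_s)\ge\mathbb E\Phi(T^sq_s)\ge\mathbb E g_s(q_s).\tag{4}$$

**Step 2: The tests carry little information.** By the chain rule and (F2),

$$\sum_sI(\widetilde T;j_s\mid j_1,\dots,j_{s-1})=I(\widetilde T;j_1,\dots,j_k)\le\frac m{2\rho^2}=\frac{m\ell}{\eta^2}.$$

Comparing a non-negative integer variable $N$ with a geometric distribution of ratio $\theta$ gives $H(N)\le\mathbb E N\cdot\ln\frac1\theta+\ln\frac1{1-\theta}$. With $\theta=1/(2m)$, summing over $b$ gives

$$H(N^s)\le\ell\sum_b\mathbb E N_b^s+1.$$

Also $N_b^s\le(N_b^s)^2\le(\Delta_b^s)^2/\eta^2$. By (3), $\sum_sH(N^s)\le m\ell/\eta^2+k$.

The terms are independent, so $I(U_s;j_s)\le I(\widetilde T;j_s\mid j_1,\dots,j_{s-1})+H(N^s)$. Using $m\ge k$ and $\eta\le1$,

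$$\frac1k\sum_sI(U_s;j_s)\le\frac{3m\ell}{k\eta^2}.$$

Let $q'\sim\sum_i\nu(i)\mu_i$ be independent of all the preceding variables. Lemma 4.5, concavity of the square root and the definition of $\eta$ give

$$\frac1k\sum_s\mathbb E g_s(q_s)\ge\frac1k\sum_s\mathbb E g_s(q')-\frac2{\ln n}-2\sqrt3\,\eta.\tag{5}$$

**Step 3: The tests lose little on a fresh query.** Let $p$ be a measurably chosen subgradient of $\Phi$ at $\widetilde Tq'$. It is determined by $(\widetilde T,q')$, and it satisfies $p\ge0$ and $\|p\|_1\le1$. We have

$$g_s(q')\ge\Phi(\widetilde Tq')+\langle p,(T^{s-1}-\widetilde T)q'\rangle-\langle p,\alpha^s\rangle.$$

We take the three terms in turn.

* By Jensen's inequality, $\mathbb E\Phi(\widetilde Tq')\ge\mathbb E\Phi(Tq')=\mathbb E S(j_0,D)$.
* Conditioning on $(\widetilde T,j_1,\dots,j_{s-1},q')$ shows that $T^{s-1}$ may be replaced by $T$ in the expectation of the second term. That expectation is therefore $-\rho\,\mathbb E\langle p,Wq'\rangle$, which is at least $-\rho\sqrt{2\ell}=-\eta$ by (F1).
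* By (3) and Cauchy–Schwarz, $\frac1k\sum_s\mathbb E[\Delta_b^s\mid\widetilde T,q']\le1/\sqrt k$ for each $b$. Hence $\frac1k\sum_s\mathbb E\langle p,\alpha^s\rangle\le1/\sqrt k+\eta$.

Together these give

$$\frac1k\sum_s\mathbb E g_s(q')\ge\mathbb E S(j_0,D)-\frac1{\sqrt k}-2\eta.\tag{6}$$

**Step 4: Conclusion.** Equations (4), (5) and (6) imply

$$\operatorname{gap}(\nu)\le\frac1{\sqrt k}+(2+2\sqrt3)\eta+\frac2{\ln n}.$$

From $\eta\le1$ and $m\ge k$ we get $\ln n\ge\ell^4$. Since $\ell\ge2$, this gives $\sqrt n\ge2^{\ell+1}\ge4k\ln n$. Thus $4k/\sqrt n\le1/\ln n\le\eta$. Lemma 4.1 bounds the margin by $1/\sqrt k+(5+2\sqrt3)\eta$, which is less than $1/\sqrt k+9\eta$. ∎

## 5 Matching Encodings for Negation

Our encodings express negation by rewarding the terms that a document lacks. We construct them in a form that can be reused inside formulas.

**Definition 5.1 (Exclusion Gadget).** A $(\kappa,\varepsilon)$-gadget of size $(L,m)$ assigns vectors $x_{i,1},\dots,x_{i,L'}$ to each term, for some common $L'\le L$, and a set $T_D$ of at most $m$ vectors to each document. All vectors have norm at most $1$, and:

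1. $h_D(x_{i,a})\in\{0,\kappa\}$ for all $i$, $a$ and $D$.
2. If $i\in D$, this value is $0$ for every $a$.
3. If $i\notin D$, it is $\kappa$ for at least $(1-\varepsilon)L'$ values of $a$.

The query embeddings $x_{i,a}/L'$ then give margin $(1-\varepsilon)\kappa$. Below, all vectors named $e$ or $f$ are orthonormal. The *one-vector gadget*

$$x_i=\frac{e-f_i}{\sqrt2},\qquad T_D=\Big\{\frac{e+\sum_{j\in D}f_j}{\sqrt{k+1}}\Big\}$$

has $\kappa=1/\sqrt{2k+2}$ and $\varepsilon=0$ over any vocabulary.

**Theorem 5.2 (Tree Encoding).** Let $B\ge2$ and $R,L\ge1$ be integers, let $0<\varepsilon\le1/2$, and put $J=\lceil kL/R\rceil$. If

$$B^R>2^{2/\varepsilon}J^2n^{2/(\varepsilon L)},\tag{7}$$

then there is a $(1/\sqrt{6R},\varepsilon)$-gadget of size $(L,3BJ/\varepsilon)$.

Each term is hashed to $L$ leaves of a tree. A document divides the tree into regions that each contain few of its own terms. One embedding rewards a whole region and cancels the reward for those terms. The first lemma shows that few terms depend heavily on the leaves that this process leaves uncovered.

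**Lemma 5.3 (Hashing).** Under (7), there is a map $\pi$ from $[n]\times[L]$ to the leaves of the complete $B$-ary tree of depth $R$ with the following property. For every set $X$ of at most $J$ leaves, at most $2J/\varepsilon$ terms $i$ have $\pi(i,a)\in X$ for more than $\varepsilon L$ values of $a$.

*Proof.* Choose all values independently and uniformly among the $M=B^R$ leaves. It suffices to treat $|X|=J$. Let $K=\lceil2J/(\varepsilon L)\rceil$, so that $J\le\varepsilon KL/2$. The probability that some $X$ has $K$ such terms is at most

$$n^KM^J2^{KL}(J/M)^{\varepsilon KL}\le\Big[n\big(2^{2/\varepsilon}J^2/M\big)^{\varepsilon L/2}\Big]^K<1.$$

Finally, $K-1\le2J/\varepsilon$. ∎

A *region* is the set of leaves below a non-root node $w$, with the leaves below at most one descendant $v$ removed.

**Lemma 5.4 (Regions).** Place at most $kL$ items on the leaves. There are at most $2BJ$ regions, each containing at most $R$ items, that cover all but at most $J$ leaves.

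*Proof.* Process the nodes from the leaves upward. Mark a node if its subtree contains more than $R$ items that are not in the subtree of a previously marked node. These sets of items are disjoint, so at most $J$ nodes are marked. Next mark all least common ancestors of marked nodes, and the root. At most $2J$ nodes are now marked, and at most $J$ of them are leaves.

Let $w$ be an unmarked child of a marked node. If its subtree contains marked nodes, it contains a unique highest one, $v$. Form the region below $w$, removing the leaves below $v$ if $v$ exists. The region contains at most $R$ items, because $w$ was not marked in the first pass. There are at most $2BJ$ such regions. Every unmarked leaf lies in the region that begins just below its lowest marked ancestor. ∎

*Proof of Theorem 5.2.* Fix $\pi$ from Lemma 5.3. Let $\operatorname{path}(i,a)$ consist of the $R$ non-root nodes on the path to $\pi(i,a)$, and set

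$$x_{i,a}=\frac1{\sqrt{2R}}\sum_{w\in\operatorname{path}(i,a)}e_w+\frac{f_i}{\sqrt2}.$$

For a document $D$, place an item at $\pi(j,a)$ for each $j\in D$ and $a\in[L]$, and apply Lemma 5.4. For each region $A$, defined by $w$ and $v$, let $D_A$ be the set of terms of $D$ with an item in $A$. Include in $T_D$ the vector

$$t_A=\frac1{\sqrt3}\Big(e_w-e_v-\frac1{\sqrt R}\sum_{j\in D_A}f_j\Big),$$

omitting $e_v$ if there is no $v$. Its norm is at most $1$, since $|D_A|\le R$. With $\kappa=1/\sqrt{6R}$,

$$\langle x_{i,a},t_A\rangle=\kappa\big(\mathbf 1[\pi(i,a)\in A]-\mathbf 1[i\in D_A]\big).$$

Call $i\notin D$ *exceptional* if $\pi(i,a)$ is uncovered for more than $\varepsilon L$ values of $a$. For each exceptional $i$, include $f_i/\sqrt{3R}$. Also include $0$. The total is at most $2BJ+2J/\varepsilon+1\le3BJ/\varepsilon$.

If $i\in D$ and $\pi(i,a)\in A$, then $i\in D_A$. So for $i\in D$ no inner product is positive, and the maximum is $0$. If $i\notin D$, every inner product is $0$ or $\kappa$. The maximum is $\kappa$ whenever $\pi(i,a)$ is covered, and for every $a$ if $i$ is exceptional. ∎

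**Corollary 5.5.** For $m\ge k$ and $0<\varepsilon\le1/2$, there is a $(\kappa,\varepsilon)$-gadget of size $(L,m)$ with $\kappa\ge c_\varepsilon\Gamma/\sqrt\ell$, where $c_\varepsilon>0$ depends only on $\varepsilon$.

*Proof.* If $m<12/\varepsilon$, then $k<12/\varepsilon$ and the one-vector gadget suffices. Otherwise apply Theorem 5.2 with $B=2$ and

$$L'=\min\Big\{L,\Big\lceil\sqrt{m\ln n/k}\Big\rceil\Big\},\qquad R=\Big\lceil\frac{48}\varepsilon\Big(\frac{\ln n}{L'}+\ell\Big)\Big\rceil,$$

using $L'$ in place of $L$. Then $J\le1+\varepsilon kL'^2/(48\ln n)\le1+\varepsilon m/12$, so $6J/\varepsilon\le m$. Condition (7) holds because $J\le m\le2^\ell$. Moreover,

$$R=O_\varepsilon\Big(\frac{\ln n}L+\sqrt{\frac{k\ln n}m}+\ell\Big).$$

Thus $\kappa=\Omega_\varepsilon\big(\min\{(L/\ln n)^{1/2},(m/(k\ln n))^{1/4},\ell^{-1/2}\}\big)$. The better of this gadget and the one-vector gadget has the stated value. ∎

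*Proof of Theorem 3.3.* In (a), the lower bound is Corollary 5.5 with $\varepsilon=1/2$. The upper bound follows from Theorems 4.2 and 4.4, together with $\gamma^*\le2$ and $\ln m\le\ell$.

In (b), the upper bound follows from Theorem 4.2. For the lower bound, take $\varepsilon=1/2$, $B=\lfloor\sqrt m\rfloor$ and $R=2+\lceil4\ln n/(L\ln B)\rceil$. Then $B\ge6kL\ge6J$. Hence $B^R\ge36J^2n^{4/L}$, which gives (7), and $6BJ\le m$. The margin is $1/(2\sqrt{6R})=\Omega(\min\{1,\sqrt{L\ln m/\ln n}\})$. The single-vector encoding of Section 1 supplies the term $1/\sqrt k$.

Part (c) follows from that encoding and Theorem 4.4, since $\ell=O(\log\log n)$ for fixed $m$. ∎

## 6 Boolean Queries and General Signed Models

### 6.1 A Classification of Boolean Queries

Fix a non-constant function $\varphi:\{0,1\}^r\to\{0,1\}$. A query is a tuple of distinct terms $(i_1,\dots,i_r)$. A document $D$ is relevant when $\varphi(z)=1$, where $z_s=\mathbf 1[i_s\in D]$. Call $\varphi$ *monotone* if changing an input from $0$ to $1$ never lowers its value.

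**Theorem 6.1 (Monotonicity Dichotomy).** Let $k\ge2r$, $L\ge2^r$ and $m\ge3rk$. There is a constant $c_\varphi>0$ such that the following hold for encodings of size $(L,m)$.

(a) If $\varphi$ is monotone, standard MaxSim achieves margin $c_\varphi$.

(b) If $\varphi$ is not monotone, the best margin of standard MaxSim lies between $c_\varphi\Gamma/\sqrt\ell$ and $O(\ell\,\Gamma)$. Over an infinite vocabulary, it lies between $c_\varphi/\sqrt k$ and $1/\sqrt{k-r+1}$.

(c) Signed MaxSim achieves margin $c_\varphi$ in both cases.

*Proof.* **(a)** This is the positive CNF encoding of [1], with orthonormal features. Write $\varphi$ as a conjunction of $\omega\le2^r$ positive clauses. Encode clause $C$ by $(\omega\sqrt r)^{-1}\sum_{s\in C}f_{i_s}$, and $D$ by $\{f_j:j\in D\}\cup\{0\}$. The score is the number of satisfied clauses divided by $\omega\sqrt r$.

**(b), upper bounds.** Some assignment to $r-1$ variables restricts $\varphi$ to the negation of the remaining variable. Reserve $r-1$ terms for those positions, and put the ones assigned $1$ in every document. What remains is the negation task with parameters $n-r+1$ and $k-r+1$. Apply Theorem 3.3, noting that this change alters $\Gamma$ by at most a constant factor.

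**(b), lower bounds.** Write $\varphi$ as a CNF with $\omega\le2^r$ clauses, each using every variable at most once. Take a $(\kappa,1/(2\omega))$-gadget of size $(\lfloor L/\omega\rfloor,\lfloor m/(3r)\rfloor)$, with $L'$ vectors per term. Give each position $s$ an orthogonal copy of the gadget's space, extended by new orthonormal vectors $f'_j$.

For each clause $C$ and each $a\in[L']$, form a query embedding whose component in position $s$ is

* $x_{i_s,a}$ if $C$ contains $\neg z_s$,
* $f'_{i_s}$ if $C$ contains $z_s$,
* $0$ otherwise.

Divide it by $\omega L'\sqrt r$. In each position, the document stores its gadget vectors and the vectors $\kappa f'_j$ for $j\in D$. It also stores $0$. This uses at most $m$ embeddings.

A false clause contributes $0$. A true clause contributes between $1-1/(2\omega)$ and $1$ times $\kappa/(\omega\sqrt r)$. Relevant documents therefore score at least $(1-1/(2\omega))\kappa/\sqrt r$, and irrelevant ones at most $(1-1/\omega)\kappa/\sqrt r$. The margin is at least $\kappa/(2\omega\sqrt r)$. Use Corollary 5.5 for a finite vocabulary and the one-vector gadget for an infinite one.

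**(c)** The products $\prod_{s\in A}(1-z_s)$ span all functions on $\{0,1\}^r$. Hence

$$\varphi(z)=\varphi(0)+\sum_{A\ne\emptyset}\beta_A\max_{s\in A}z_s$$

for real coefficients $\beta_A$. Let $w=\sum_A|\beta_A|$. For each nonzero coefficient, use the query embedding $|\beta_A|(w\sqrt r)^{-1}\sum_{s\in A}f_{i_s}$ with sign $\operatorname{sgn}\beta_A$. Use the documents of (a) with positive signs. The score is $(\varphi(z)-\varphi(0))/(w\sqrt r)$. ∎

### 6.2 Negation Is the Worst Case

On negation over an infinite vocabulary, Signed MaxSim has margin $1$ with $m=k+1$, and standard MaxSim loses a factor of order $\sqrt m$. No task that is solved at constant margin with query-side signs forces a larger loss.

**Theorem 6.2 (Removing Query Signs).** Suppose that a retrieval task has a Signed MaxSim encoding of size $(L,m)$ and margin $0<\gamma\le2$, with all document signs positive. Then it has a standard encoding of size $(L,2(11/\gamma)^m)$ and margin $\gamma^2/(110\sqrt m)$.

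The proof writes a discretized Moreau envelope [20] as a maximum of inner products.

*Proof.* Put $\beta=9/(2\gamma)>2$. For a document $D$, let $P$ be the orthogonal projection onto the span of $T_D$. Choose a $1/\beta$-net of the unit ball of that span, with at most $(1+2\beta)^m\le(11/\gamma)^m$ points.

Use two orthogonal blocks, one for each sign $s$. Replace a query embedding $wu$ of sign $s$, where $\|u\|=1$ and $w>0$, by $w(1,u,u\otimes u)/\sqrt3$ in block $s$. For each $s$ and each net point $y$, the document stores in block $s$ the vector

$$\frac{\big(s\,h_D(y)+2-\beta\|y\|^2,\ 2\beta y,\ -\beta P\big)}{7\beta\sqrt m}.$$

Its norm is at most $1$, since $\|P\|_F\le\sqrt m$. Within a block, the inner product is $w/(7\sqrt3\beta\sqrt m)$ times

$$s\,h_D(y)+2-\beta\|Pu-y\|^2.$$

The function $h_D$ is $1$-Lipschitz and $h_D(u)=h_D(Pu)$. So the maximum of this expression over the net lies in

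$$\big[s\,h_D(u)+2-2/\beta,\ \ s\,h_D(u)+2+1/(4\beta)\big].$$

It is positive, so vectors in the other block never attain the maximum. The constant $2$ shifts all scores of a query equally. The errors reduce a score difference by at most $9/(4\beta)=\gamma/2$ before scaling. The margin is therefore at least $(\gamma/2)/(7\sqrt3\beta\sqrt m)\ge\gamma^2/(110\sqrt m)$. ∎

## 7 Conclusion

With normalized embeddings, MaxSim can reward a term at a margin independent of document length and vocabulary size. It can penalize a term at such a margin only if its document representations grow with the vocabulary. The same is true of every non-monotone Boolean query and every convex pooling rule. Signed MaxSim removes this cost, and its advantage persists against arbitrary encoders in arbitrary dimension.

These results concern worst-case margins over large vocabularies. When $n$ is polynomial in $k$, Theorem 3.3(b) gives constant margin with one query embedding and $O(k^2)$ document embeddings. Our bounds therefore do not imply that a model trained on a small fixed vocabulary must fail.

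Two questions remain. The first is whether the logarithmic factors in Theorem 3.3(a) can be removed. The second is how the trade-off changes when the dimension is also limited, since we have not optimized the dimension of our encodings.
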